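# Graph Recommenders Agree with Single-view Graph Contrastive Learning at the Rate 1/log*

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph recommenders (GRs) are usually trained with the BPR loss, which compares two items for the same user. Single-view graph contrastive learning (GCL) treats each positive or negative pair separately. Yang et al. proposed that the two are interchangeable and supported this with bounds on the values of the losses. Those bounds leave open whether the two losses train the same model.

We answer this question for every convex Lipschitz single-view loss. Take normalized embeddings, and tune the inverse temperature up to a bound $T$ that does not depend on the graph. If the loss has a logit link, as the GraphSAGE loss does, the worst-case disagreement between the two trained models is $\Theta(1/\log^* T)$. For every other loss it stays bounded away from zero. The equivalence therefore holds on all graphs, whether or not the model fits the data, but guaranteeing error $\varepsilon$ takes a tower of exponentials of height $\Theta(1/\varepsilon)$. The COLES loss, for which the equivalence was proposed, is on the negative side. Even with its uniformity regularizers, it can rank at nearly chance level on graphs where BPR is nearly perfect.

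## 1 Introduction

A graph recommender such as LightGCN [2] embeds users and items and ranks items by inner products. It is trained with the BPR loss [3] on triples made of a user, a positive item and a negative item. Single-view GCL methods such as GraphSAGE [4] and COLES [5] use the same data, but each term of their losses involves only one pair of nodes.

Yang et al. [1] argued that these are the same method. They placed BPR between two weighted COLES losses, and they trained competitive recommenders with a regularized COLES loss. However, even on regular graphs their two bounds are at least $\ln 2$ apart per triple, which is the BPR loss of a constant score. The bounds thus do not compare the trained models. *Do the two losses learn the same recommender? For which contrastive losses, and how large must the model be?*

If the model can store an arbitrary score matrix, both BPR and the logistic contrastive loss learn a log density ratio. The capacity needed for this grows with the graph. We ask for an equivalence at a capacity independent of the graph, where both models may be far from that ratio. We show:

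***A convex Lipschitz single-view loss either reproduces BPR at the worst-case rate $\Theta(1/\log^* T)$, or does not reproduce it at any rate.***

Here $T$ bounds the inverse temperature, and $\log^*T$ is the number of logarithms needed to bring $T$ down to $1$. Our contributions are as follows.

- We characterize the losses that reproduce BPR. For them, along one fixed sequence of temperatures, the sum of all disagreements is bounded by a constant on every graph.

- We prove a matching tower-type lower bound, which is our main technical result. It concerns rankings: the two models put pairs of items in opposite orders, each with margin at least one. It holds even when almost all negatives are sampled uniformly.

- We construct unweighted regular graphs on which BPR has AUC above $0.99$, while the regularized COLES objective of [1], with its default coefficient $\beta=0.9$, has AUC below $0.56$.

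**Outline.** Section 2 reviews earlier work and Section 3 defines the models. Section 4 states the results and explains their ideas. All proofs are in Appendix A.

## 2 Related Work

**Graph Recommenders and Contrastive Losses.** Besides [1], the closest work is DirectAU [6], which relates BPR to the alignment and uniformity objectives of Wang and Isola [7] when perfectly aligned and uniform embeddings exist. Pukdee et al. [8] and Li et al. [9] identify the log density ratio as the target of pairwise and contrastive training over unrestricted scores. Our example for COLES is a form of feature suppression, which Chen et al. [10] studied experimentally.

**Ranking and Classification.** For the exponential loss, ranking and classification with an intercept have the same solutions [11]. For the logistic loss, pointwise regret controls ranking regret [12, 13] and pairwise logistic regret [14]. Lemma 4.4 is a variant of the last result. Applied directly to an embedding model, such bounds contain an approximation error, which does not tend to zero uniformly over graphs.

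**Agreement of Trained Models.** Błasiok et al. [15] showed that loss minimization gives multicalibration for most network sizes, because a bounded loss cannot keep improving. Multicalibration in turn gives guarantees for other losses [16]. Eaton et al. [17] use flat learning curves to bound the disagreement of two models trained with the same loss. Our upper bound takes this plateau argument from [15, 17]. Networks can be recalibrated by adding a few units, and the bounds in those papers are not of tower type. Our lower bound shows that inner-product models behave differently. Its reduction from matrices to polynomials follows the idea of Razborov [18], and its use of many scales is in the spirit of Gowers [19].

## 3 Preliminaries

A *graph* $G$ has finite sets of users and items, a distribution on users, and for each user $u$ two distributions $p_u,q_u$ on items. A training triple $(u,i,j)$ consists of a random user and independent items $i\sim p_u$ and $j\sim q_u$. This covers weighted edges, fixed negative sets and resampled negatives. Expectations are over a training triple unless stated otherwise.

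We write $\sigma$ for the sigmoid and $\ell(z)=\ln(1+e^{-z})$. The *margin* of a score matrix $S$ is $z_S=S_{ui}-S_{uj}$.

### 3.1 LightGCN

As in [1], LightGCN multiplies a free embedding table by a multiple of $\mathbf I+\tilde{\mathbf A}+\dots+\tilde{\mathbf A}^{L-1}$, where $\tilde{\mathbf A}$ is the normalized adjacency matrix. For odd $L$ this matrix is invertible, so the encoder can output any embeddings. We therefore work directly with the outputs, without weight decay. The BPR loss is
$$\mathcal L_{\rm BPR}(S)=\mathbb E\,\ell(z_S).$$

Let $\mathcal S(\tau,D)$ be the set of matrices $S_{ui}=\tau\langle e_u,e_i\rangle$ with unit vectors in $\mathbb R^D$. We call $\tau$ the *inverse temperature*, and put $\mathcal S(\tau)=\bigcup_D\mathcal S(\tau,D)$.

Vectors of norm less than one can be padded to unit norm in new coordinates. Hence $\mathcal S(\tau)$ increases with $\tau$ and is closed under setting rows to zero. Concatenation gives $\mathcal S(\tau)+\mathcal S(\tau')\subseteq\mathcal S(\tau+\tau')$.

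### 3.2 (Single-view) GCLs

A *single-view loss* is
$$\mathcal L_{\rm GCL}(S)=\mathbb E\,[\phi(S_{ui})+\psi(S_{uj})],$$
where $\phi,\psi:\mathbb R\to\mathbb R$ are convex and $\Lambda$-Lipschitz. On unit vectors, COLES is the case $\phi(s)=-s$, $\psi(s)=\beta s$, up to scaling and an additive constant.

**Definition 3.1.** The loss is a *logit loss* if $\phi,\psi$ are differentiable, $\phi'<0$, and for some constant $c$,
$$\psi'(s)=-e^{s-c}\phi'(s)\quad\text{for all }s.\tag{1}$$
It is *saturating* if $\phi,\psi$ are differentiable and bounded below, $\phi'<0<\psi'$, and $\phi+\psi$ is strictly convex.

The GraphSAGE loss, with $\phi(s)=\ell(s)$ and $\psi(s)=K\ell(-s)$, is a logit loss. Every logit loss is saturating. Indeed, (1) makes $\phi'$ decay exponentially at $+\infty$ and $\psi'$ at $-\infty$, and it prevents both from being constant on the same interval.

For a saturating loss we normalize $\inf\phi=\inf\psi=0$ and set $g_0=\min\{|\phi'(0)|,\psi'(0)\}$. Convexity gives
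$$g_0\le\psi'-\phi'\le2\Lambda,\qquad \phi(s)+\psi(s)\ge g_0|s|.\tag{2}$$

### 3.3 Comparing two models

A model prefers $i$ to $j$ with predicted probability $\sigma(z_S)$. We measure disagreement and confident reversals by
$$\mathrm{Dis}(A,B)=\mathbb E\,(\sigma(z_A)-\sigma(z_B))^2,\qquad \mathrm{Rev}(A,B)=\Pr[z_A\le-1,\ z_B\ge1].$$
Note that $\mathrm{Rev}\le5\,\mathrm{Dis}$. We also use $\mathrm{AUC}(S)=\Pr[z_S>0]+\frac12\Pr[z_S=0]$.

Both losses and $\mathrm{Dis}$ are Lipschitz in the seminorm $\|S\|=\mathbb E(|S_{ui}|+|S_{uj}|)$. Implied constants may depend on the loss, but never on the graph.

## 4 Theoretical Analysis

We keep the normalization assumption of [1] and add a temperature.

**Assumption 4.1.** Both models are trained over $\mathcal S(\tau,D)$ with $D\ge\tau^3$ and $\tau\ge\tau_0$. Here $\tau_0$ is any sufficiently large constant, depending on the loss.

One may take $D=\lceil\tau^3\rceil$, so that $\tau$ measures the size of the model. Some lower bound on $\tau$ is needed, since all models predict $1/2$ as $\tau\to0$.

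Throughout, $A$ is a global minimizer of $\mathcal L_{\rm GCL}$ and $B$ is a global minimizer of $\mathcal L_{\rm BPR}$. Let $\Delta_G(\tau)$ be the supremum of $\mathrm{Dis}(A,B)$ over $D\ge\tau^3$ and all such minimizers.

**Theorem 4.2 (Main theorem).** *For every single-view loss, as $T\to\infty$,*
$$\sup_G\ \inf_{\tau_0\le\tau\le T}\Delta_G(\tau)=\begin{cases}\Theta(1/\log^*T)&\text{for a logit loss},\\ \Theta(1)&\text{otherwise}.\end{cases}$$

This follows from Theorem 4.5, Theorem 4.6(a) and Proposition 4.7.

### 4.1 The equivalence between trained models

We need a standard projection lemma and a comparison of regrets. Write $R_{\rm GCL}(S)$ and $R_{\rm BPR}(S)$ for each loss minus its infimum over all real matrices.

**Lemma 4.3.** *For every $S\in\mathcal S(\tau)$ and $D\ge1$, some $S'\in\mathcal S(\tau,D)$ satisfies $\|S-S'\|\le9\tau/\sqrt D$.*

**Lemma 4.4.** *For a logit loss and all real matrices $S,S'$,*
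$$R_{\rm BPR}(S)\le\frac2{g_0}R_{\rm GCL}(S),\qquad \mathrm{Dis}(S,S')\le R_{\rm BPR}(S)+R_{\rm BPR}(S').$$

The regrets of $A$ and $B$ may be large. We therefore merge the items that neither model distinguishes and apply Lemma 4.4 to the merged graph. The best score on that graph can be approximately stored at an exponentially larger inverse temperature. Put $\lambda_G(\tau)=\inf_{S\in\mathcal S(\tau)}\mathcal L_{\rm GCL}(S)$.

**Theorem 4.5.** *For a logit loss there is a constant $C$ such that, on every graph, both $\mathrm{Dis}(A,B)$ and $\mathcal L_{\rm BPR}(A)-\mathcal L_{\rm BPR}(B)$ are at most*
$$C\left(\lambda_G(\tau)-\lambda_G\big(2^{\tau^4}\big)+\tau^{-1/2}\right).\tag{3}$$
*Consequently, with $\tau_{k+1}=2^{\tau_k^4}$,*
$$\sum_{k\ge0}\Delta_G(\tau_k)=O(1),\qquad \inf_{\tau_0\le\tau\le T}\Delta_G(\tau)=O(1/\log^*T).$$

So on any graph, the two losses are interchangeable up to error $\varepsilon$ at all but $O(1/\varepsilon)$ terms of one fixed sequence.

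### 4.2 The price of the equivalence

The exponential jump in (3) cannot be avoided by a better proof or by another saturating loss.

**Theorem 4.6.** *For every saturating loss there is $c_0>0$ such that the following holds for every $T\ge\tau_0$.*

*(a) There is a graph on which $\mathrm{Rev}(A,B)\ge c_0/\log^*T$ for all $\tau\in[\tau_0,T]$, all $D\ge\tau^3$ and all minimizers $A,B$. Each of its distributions $q_u$ is within total variation $1/\tau_0$ of uniform.*

*(b) There is a graph with exactly uniform $q_u$ for which the same holds with $c_0/\log\log T$.*

The proof has three steps.

1. Give each user a major and a minor interest. Among linear models, BPR and the contrastive loss weight these interests differently.
2. Encode the interests as correlations between long strings, and add a small fraction of highly correlated pairs to both the positives and the negatives. These pairs barely affect linear scores. They make every useful nonlinear correction too costly until $\tau$ is exponentially large.
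3. Combine $O(\log^*T)$ such blocks, so that at each temperature one of them forces both models to be linear.

### 4.3 Losses with no equivalence

**Proposition 4.7.** *If a single-view loss is not a logit loss, then some graph has $\liminf_{\tau\to\infty}\Delta_G(\tau)>0$.*

This proposition concerns predicted probabilities. For COLES the rankings fail as well. The objective used in the experiments of [1], with each term averaged and given a fixed weight, is
$$\mathcal J=\mathbb E|e_u-e_i|^2-\beta\,\mathbb E|e_u-e_j|^2+\alpha_1(\mathcal E_U+\mathcal E_I)+\alpha_2\,\mathbb E\,e^{-t|e_i-e_j|^2}.$$
Here $\mathcal E_U$ and $\mathcal E_I$ are the averages of $e^{-t|e_x-e_y|^2}$ over pairs of users and pairs of items. The next theorem does not need $D\ge\tau^3$.

**Theorem 4.8.** *Fix $\delta>0$, $\beta\in(0,2)$ and a logit loss. There is a sequence of unweighted regular graphs, with negatives uniform among non-neighbors, with the following properties.*

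*(a) Fix any $D\ge2$, $t>0$ and $\alpha_1,\alpha_2\ge0$. On all large graphs of the sequence, every minimizer of $\mathcal J$ over unit vectors in $\mathbb R^D$ has*
$$\mathrm{AUC}\le\tfrac12+\tfrac12|1-\beta|+\delta.$$

*(b) Let $\tau$ and $D$ exceed constants independent of the graph size. On all large graphs of the sequence, every minimizer of BPR or of the logit loss has $\mathrm{AUC}\ge1-\delta$.*

In these graphs a small share of the edges lies inside many small clusters. A linear loss keeps rewarding the alignment of those edges, and it spends the whole embedding on them.

## 5 Conclusion

Among convex Lipschitz single-view losses, exactly the logit losses reproduce BPR on every graph, and their worst-case rate is $\Theta(1/\log^*T)$. This gives a precise form of the equivalence proposed in [1], with the GraphSAGE loss in place of COLES.

The results concern global minimizers, and the lower bounds are worst-case statements. The graphs of Theorem 4.6 are weighted. For exactly uniform negatives we have only placed the rate between $1/\log\log T$ and $1/\log^*T$, and closing that gap is open.

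## A Proofs

### A.1 The upper bound

**Proof of Lemma 4.3.** Apply a matrix $\Gamma$ with $D$ rows and independent $\mathcal N(0,1/D)$ entries to all embeddings, and normalize. For unit vectors $e,e'$, the variable $\langle\Gamma e,\Gamma e'\rangle$ has mean $\langle e,e'\rangle$ and variance at most $2/D$. Normalizing changes it by at most
$$\big|1-|\Gamma e||\Gamma e'|\big|\le\big|1-|\Gamma e|^2\big|+\big|1-|\Gamma e'|^2\big|.$$
Each score therefore changes by at most $3\tau\sqrt{2/D}$ in expectation. Some $\Gamma$ thus gives $\|S-S'\|\le6\tau\sqrt{2/D}$. ∎

**Proof of Lemma 4.4.** It suffices to treat one user, with distributions $p,q$ and scores $s_i$. Put $m_i=p_i+q_i$, discard items with $m_i=0$, and let $\eta_i=p_i/m_i$. Write $\mathrm{kl}$ for the relative entropy of Bernoulli laws, and set
$$h_i=\mathrm{kl}(\eta_i\,\|\,\sigma(s_i-c)),\qquad H=\sum_im_ih_i.$$
By (1), the derivative of $p_i\phi+q_i\psi$ at $s$ is $(\psi'-\phi')(s)\,m_i(\sigma(s-c)-\eta_i)$. The derivative of $h_i$ at $s$ is $\sigma(s-c)-\eta_i$. Integrating from the optimal score, which may be infinite, and using (2) gives
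$$g_0H\le R_{\rm GCL}\le2\Lambda H.\tag{4}$$

Let $\eta_{ij}=p_iq_j/(p_iq_j+p_jq_i)$ and $h_{ij}=\mathrm{kl}(\eta_{ij}\,\|\,\sigma(s_i-s_j))$, omitting pairs with zero denominator. Then $h_{ij}=h_{ji}$. Grouping $(i,j)$ with $(j,i)$ shows that BPR equals a constant plus $\sum p_iq_jh_{ij}$.

Consider two independent bits with means $\eta_i,\eta_j$, and two with means $\sigma(s_i-c),\sigma(s_j-c)$. The chain rule for relative entropy, applied to the event that the bits differ, gives
$$m_im_j(h_i+h_j)\ge(p_iq_j+p_jq_i)h_{ij}.$$
Summing and using $\sum m_i=2$, we get $\sum p_iq_jh_{ij}\le2H$. Since $\inf H=0$, the left side equals $R_{\rm BPR}$. With (4), this proves the first claim.

Pinsker's inequality gives $(\sigma(s_i-s_j)-\eta_{ij})^2\le h_{ij}/2$. Apply it to both scores and use $(a-b)^2\le2a^2+2b^2$ to get the second claim. ∎

**Proof of Theorem 4.5.** Put $\epsilon=\tau^{-1/2}$ and $\tau'=2^{\tau^4}$. By Lemma 4.3, $\mathcal L_{\rm GCL}(A)\le\lambda_G(\tau)+O(\epsilon)$.

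Project $A$ and $B$ to dimension $\lceil\tau^3\rceil$, and round their item vectors to a $\tau^{-3/2}$-net of the sphere. The resulting matrices $\hat A,\hat B$ are within $O(\epsilon)$ of $A,B$. Merge two items when both of their rounded vectors agree. The merged graph has
$$K\le(3\tau^{3/2})^{2\lceil\tau^3\rceil}$$
items. Both $\hat A$ and $\hat B$ are scores on it with unchanged losses. All regrets below refer to the merged graph.

Define $S^\circ_{ui}$ as $c$ plus the value of $\ln(p_u(i)/q_u(i))$ clipped to $[-\ln\tau,\ln\tau]$, reading $0/0$ as $1$. Then every $h_i$ is at most $\ln(1+1/\tau)$, so (4) gives $R_{\rm GCL}(S^\circ)=O(1/\tau)$. One-hot item vectors show that
$$S^\circ\in\mathcal S\big((|c|+\ln\tau)\sqrt K\big)\subseteq\mathcal S(\tau')$$
for large $\tau$. Hence
$$R_{\rm GCL}(\hat A)\le\lambda_G(\tau)-\lambda_G(\tau')+O(\epsilon).$$

Lemma 4.4 gives the same bound for $R_{\rm BPR}(\hat A)$, up to a constant factor. Optimality of $B$ gives $R_{\rm BPR}(\hat B)\le R_{\rm BPR}(\hat A)+O(\epsilon)$. The second part of Lemma 4.4 now bounds $\mathrm{Dis}(A,B)$ by (3). The bound on the losses follows from $\mathcal L_{\rm BPR}(A)-\mathcal L_{\rm BPR}(B)\le R_{\rm BPR}(\hat A)+O(\epsilon)$.

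Finally, $\lambda_G$ is nonincreasing with values in $[0,\phi(0)+\psi(0)]$. So its differences telescope along $(\tau_k)$, while $\sum\tau_k^{-1/2}$ converges. There are $\Omega(\log^*T)$ terms with $\tau_k\le T$. ∎

### A.2 The lower bound

Fix a saturating loss.

**Step 1: two interests.** For a constant $\mu$, put $\theta=e^{-\mu^2/6}$ and
$$v_0=(0,0),\quad v_1=(\mu,0),\quad v_2=(0,\mu),\qquad(w_0,w_1,w_2)=(\theta^2,\ 1-\theta-\theta^2,\ \theta).$$
Let $f^+\sim\sum_rw_r\mathcal N(v_r,I_2)$ and $f^-\sim\mathcal N(0,I_2)$ be independent. Consider the two objectives
$$\mathbb E\big[\phi(a\cdot f^++b)+\psi(a\cdot f^-+b)\big],\qquad \mathbb E\,\ell\big(a\cdot(f^+-f^-)\big).\tag{5}$$
Both are strictly convex and coercive. For the first this follows from $w_0>0$, strict convexity of $\phi+\psi$, and (2). Let $(a_{\rm GCL},b)$ and $a_{\rm BPR}$ be their minimizers.

**Lemma A.1.** *For large $\mu$, the vector $\zeta=f^+-f^-$ satisfies*
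$$\Pr[a_{\rm GCL}\cdot\zeta<-1,\ a_{\rm BPR}\cdot\zeta>1]>0.$$

*Proof.* At $a=0$ the first objective has $a$-gradient $\phi'(b)\mathbb Ef^+\ne0$, so $a_{\rm GCL}\neq0$. At the minimizer, let $\kappa_r$ be the mean of $|\phi'|$ on component $r$, and let $\kappa_-$ be the mean of $\psi'$ on negatives.

Rotating $a$ changes the objective only through the means $a\cdot v_r$. Stationarity under rotation therefore makes $a_{\rm GCL}$ a multiple of $(w_1\kappa_1,w_2\kappa_2)$. The multiple is positive, since otherwise $-a_{\rm GCL}$ would have smaller loss.

Stationarity in $b$ gives $\kappa_-=\sum_rw_r\kappa_r\le\kappa_1+2\theta\Lambda$. The minimum of the densities of $\mathcal N(v_1,I_2)$ and $\mathcal N(0,I_2)$ has mass $2\Phi(-\mu/2)$, where $\Phi$ is the normal distribution function. So (2) gives $\kappa_1+\kappa_-\ge2g_0\Phi(-\mu/2)$, and
$$\kappa_1\ge g_0\Phi(-\mu/2)-\theta\Lambda=e^{-\mu^2/8-o(\mu^2)}.$$
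As $w_2\kappa_2\le\theta\Lambda$, the direction of $a_{\rm GCL}$ tends to $(1,0)$ when $\mu\to\infty$.

On component 2, every nonnegative multiple of $a_{\rm GCL}$ therefore has margin at most zero with probability $e^{-o(\mu^2)}$. Its BPR loss is at least $e^{-\mu^2/6-o(\mu^2)}$.

Now take $a=\mu(2/5,1/5)$. Use $\ell(z)\le e^{-z}$ on component 1, $\ell(z)\le2e^{-z/2}$ on component 2, and $\ell(z)\le1+|z|$ on component 0. The BPR loss of $a$ is at most
$$e^{-\mu^2/5}+2\theta e^{-\mu^2/20}+O(\theta^2\mu)=O(e^{-\mu^2/5}).$$
So $a_{\rm BPR}$ is not a nonnegative multiple of $a_{\rm GCL}$. The event in the lemma thus describes a nonempty open set, and $\zeta$ has a positive density. ∎

Fix such a $\mu$ from now on.

**Step 2: a block that forces linear scores.** Users $x$ and items $y$ range over $\mathbb Z_3^{2\times n}$. Put
$$\xi_{rl}=3\cdot\mathbf 1[x_{rl}=y_{rl}]-1,\qquad f_r(x,y)=\frac1{\sqrt{2n}}\sum_{l=1}^n\xi_{rl}\quad(r=1,2).$$
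Let $N$ be the uniform law on pairs. Under $N$, the $\xi_{rl}$ are independent with mean $0$ and variance $2$.

For $\rho\in[0,\frac12]^2$, let $N_\rho$ have density $\prod_{r,l}(1+\rho_r\xi_{rl})$ with respect to $N$. Define
$$P=\sum_{r=0}^2w_rN_{v_r/\sqrt{2n}},\qquad N_*=\mathbb E_\rho N_\rho,$$
where $\mathbb E_\rho$ is the uniform average over $[0,\frac12]^2$. All these laws have a uniform user marginal.

The block has positive pairs drawn from $(1-\gamma)P+\gamma N_*$ and negative pairs drawn from $(1-\gamma)N+\gamma N_*$. Items may also carry an independent uniform label, on which embeddings may depend. We use two settings:
$$\text{(a)}\ \ \gamma=n^{-3/4},\ F(n)=2^{n^{1/40}};\qquad\qquad\text{(b)}\ \ \gamma=0,\ F(n)=n^{9/10}.$$

Let $\mathcal L$ be either loss on the block, and let $\mathcal L^0$ be the same loss with $\gamma=0$. Let $S^*$ minimize $\mathcal L^0$ among affine functions of $f=(f_1,f_2)$, with intercept zero in the case of BPR.

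The conditional law of $f$ given $x$ does not depend on $x$, so the positive and negative features are independent. By the central limit theorem they converge in law to $f^+$ and $f^-$, with bounded second moments. Hence $\mathcal L^0$, restricted to affine scores, converges pointwise to the corresponding objective in (5). By convexity, $S^*$ exists for large $n$ and its coefficients converge to the minimizer of (5).

Map $\mathbb Z_3$ to the vertices of an equilateral triangle. This shows that $f_r/\sqrt{2n}$ is an inner product of unit vectors. Therefore
$$S^*\in\mathcal S(O(\sqrt n)),\qquad \mathcal L(S^*)\le\mathcal L^0(S^*)+O(\gamma\sqrt n)=\mathcal L^0(S^*)+o(1).\tag{6}$$

**Lemma A.2.** *Let $n\to\infty$. If $S\in\mathcal S(F(n))$ and $\mathcal L(S)\le\mathcal L(S^*)+o(1)$, then $z_S-z_{S^*}\to0$ in probability.*

*Proof.* For $J=(j_1,j_2)$, let $Z_J$ be the sum of all products of $j_1$ distinct variables $\xi_{1l}$ and $j_2$ distinct variables $\xi_{2l}$. Write $|J|=j_1+j_2$. These $(n+1)^2$ functions form an orthogonal basis of the functions of $f$ in $L^2(N)$, with
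$$d_J=\mathbb E_NZ_J^2=2^{|J|}\binom n{j_1}\binom n{j_2}.$$

Put $c_J=\mathbb E_N[SZ_J]$. The function $Z_J$ is the sum of $\chi(x)\overline{\chi(y)}$ over the characters $\chi$ that involve exactly $j_r$ coordinates of row $r$. Apply the Cauchy–Schwarz and Bessel inequalities to the Fourier coefficients of the unit embeddings. This gives the first statement below, and expanding the density of $N_\rho$ gives the second:
$$\sum_J|c_J|\le F(n),\qquad M(\rho):=\mathbb E_{N_\rho}S=\sum_Jc_J\rho_1^{j_1}\rho_2^{j_2}.\tag{7}$$

*The nonlinear coefficients are small.* We claim that
$$\sum_{|J|\ge2}|c_J|/\sqrt{d_J}=o(1).\tag{8}$$
In setting (b) this follows from (7), because $d_J\ge n^2$ for $|J|\ge2$ and large $n$.

In setting (a) we use $\mathcal L(S)=O(1)$. For the contrastive loss, (2) and Jensen's inequality give
$$\mathcal L(S)\ge\gamma g_0\,\mathbb E_\rho|M(\rho)|.$$
For BPR, keep only the triples with one item drawn from $N_*$ and the other from $N$. Since $P\ge w_0N$ and $\ell(z)+\ell(-z)\ge|z|$, Jensen's inequality gives
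$$\mathcal L(S)\ge\gamma(1-\gamma)w_0\,\mathbb E_\rho|M(\rho)-M(0)|.$$
In both cases $\mathbb E_\rho|M-M_0|=O(1/\gamma)$ for some number $M_0$.

Let $k=\lceil4n^{1/40}\rceil$, so that $F(n)\le2^{k/4}$. By (7), the terms of degree above $k$ contribute at most $1$ to $|M|$ on $[0,\frac12]^2$. The part $Q$ of $M-M_0$ of degree at most $k$ therefore satisfies $\mathbb E_\rho|Q|=O(1/\gamma)$.

Expand $Q$ in products of shifted Legendre polynomials, which are bounded by $1$. The coefficient of index $(i,j)$ is at most $(2i+1)(2j+1)\mathbb E_\rho|Q|$ in absolute value. Hence
$$\sup|Q|\le(k+1)^4\,\mathbb E_\rho|Q|=O(k^4/\gamma).$$
Markov's inequality [20] states that differentiating a polynomial of degree at most $k$, on an interval of length $1/2$, multiplies its supremum norm by at most $4k^2$. Thus
$$|c_J|\le(4k^2)^{|J|}\,O(k^4/\gamma)\qquad(1\le|J|\le k).$$
We have $d_J\ge(n/k)^{|J|}$ for $|J|\le k$, and $d_J\ge2^{|J|}$ always. The sum in (8) is therefore at most
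$$O(k^4/\gamma)\sum_{j\ge2}(j+1)\Big(\frac{4k^{5/2}}{\sqrt n}\Big)^j+F(n)2^{-k/2}=O\Big(\frac{k^9}{\gamma n}\Big)+O(2^{-k/4})=O(n^{-1/40}).$$
This proves (8).

*The margins converge.* Write the derivative of $\mathcal L^0$ at $S^*$ in a direction $H$ as $\mathbb E_N[WH]$. For both losses, $W$ is a function of $f$ alone and $|W|=O(1+dP/dN)$. It is bounded in $L^2(N)$, because each component of $P$ has a density with second moment at most $(1+\mu^2/n)^n\le e^{\mu^2}$.

By optimality of $S^*$, and shift invariance in the case of BPR, $W$ is orthogonal to $1,f_1,f_2$. Expanding $W$ in the basis $Z_J$ and using (8), we get
$$|\mathbb E_N[W(S-S^*)]|\le\|W\|_{L^2(N)}\sum_{|J|\ge2}|c_J|/\sqrt{d_J}=o(1).$$
The losses are nonnegative, so $\mathcal L^0(S)\le\mathcal L(S)/(1-\gamma)^2$. Together with (6), this gives
$$\mathcal L^0(S)-\mathcal L^0(S^*)-\mathbb E_N[W(S-S^*)]\le o(1).\tag{9}$$

The left side of (9) is an expected Bregman divergence. For a differentiable strictly convex function, the divergence of $s$ from $s^*$ is bounded away from zero when $s^*$ lies in a fixed compact set and $|s-s^*|\ge\epsilon$. Also, $S^*$ and $z_{S^*}$ converge in law, so they are tight.

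For BPR, (9) is the expected divergence of $z_S$ from $z_{S^*}$ for $\ell$, so their difference tends to zero in probability. For the contrastive loss, (9) is at least $w_0$ times the $N$-expected divergence of $S$ from $S^*$ for $\phi+\psi$. So $S-S^*\to0$ in probability under $N$. The same holds under $P$, since $dP/dN$ is bounded in $L^2(N)$.

Finally, triples that involve $N_*$ have probability at most $2\gamma\to0$. ∎

**Step 3: proof of Theorem 4.6.** For each part, use the setting with the same letter. Define
$$n_1=\lfloor\tau_0^{5/3}\rfloor,\qquad n_{k+1}=\lfloor F(n_k)^{5/3}\rfloor,$$
and let $h$ be the first index with $F(n_h)\ge T$. Then $h=O(\log^*T)$ in setting (a), and $h=O(\log\log T)$ in setting (b). The intervals $[n_k^{3/5},F(n_k)]$ for $k\le h$ cover $[\tau_0,T]$.

Take one block for each of $n_1,\dots,n_h$. The users of block $k$ have total weight $\pi_k$ proportional to $2^{-k}+1/h$. Thus $\pi_k\ge\frac12\max\{2^{-k},1/h\}$.

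An item is a tuple $(y^1,\dots,y^h)$. A user of block $k$ draws $y^k$ according to that block and draws the other entries uniformly. Those entries are the label allowed in Step 2. Each $q_u$ is within $n_1^{-3/4}\le1/\tau_0$ of uniform in setting (a), and is uniform in setting (b).

Fix $\tau\in[\tau_0,T]$ and choose $k$ with $n_k^{3/5}\le\tau\le F(n_k)$. Let $S$ minimize either loss over $\mathcal S(\tau,D)$. By (6), the affine optimum $S^*$ of block $k$ lies in $\mathcal S(\epsilon\tau)$ for some $\epsilon=O(n_k^{-1/10})$.

Let $S'$ equal $S^*$ on the users of block $k$ and $(1-\epsilon)S$ on all other users. Then $S'\in\mathcal S(\tau)$. By convexity and nonnegativity, the loss of the other users increases by $O(\epsilon)$. Projecting $S'$ to dimension $D$ costs a further $O(\tau^{-1/2})$, by Lemma 4.3. Optimality of $S$ thus gives, for the loss $\mathcal L_k$ on block $k$,
$$\mathcal L_k(S)\le\mathcal L_k(S^*)+O\big(2^kn_k^{-1/10}\big).$$

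The error tends to zero as $\tau_0\to\infty$, uniformly in $k$. So Lemma A.2 applies to both $A$ and $B$ along any sequence of choices of $T,\tau,D,A,B$ with $\tau_0\to\infty$. Conditioned on block $k$, the pair $(z_A,z_B)$ then converges in law to $(a_{\rm GCL}\cdot\zeta,\ a_{\rm BPR}\cdot\zeta)$.

By Lemma A.1, once $\tau_0$ is large enough, the conditional probability of a confident reversal is at least a constant $c_1>0$ for all these choices. Hence $\mathrm{Rev}(A,B)\ge c_1/(2h)$. ∎

### A.3 Losses with no equivalence

**Proof of Proposition 4.7.** Suppose that $\liminf_\tau\Delta_G(\tau)=0$ for every graph. We show that the loss is a logit loss.

Given $r_1>1>r_2>0$, take one user and two items with $p(1)/q(1)=r_1$ and $p(2)/q(2)=r_2$. The scores $(s_1,s_2)$ range over $[-\tau,\tau]^2$. For large $\tau$, BPR sets $s_1-s_2=\ln(r_1/r_2)$. The contrastive loss minimizes $r_1\phi+\psi$ and $r_2\phi+\psi$ separately.

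Neither function has two global minimizers, since these would give two values of $s_1-s_2$ a fixed distance apart. A convex function with no minimizer is strictly monotone. If either function were of this kind, then $s_1-s_2$ would be zero or would diverge. So each has a unique minimizer $s(r)$, and
$$s(r_1)-s(r_2)=\ln(r_1/r_2).$$
It follows that $s(r)=c+\ln r$ for a constant $c$ and all $r\ne1$.

Thus (1) holds at every $s\neq c$ where both derivatives exist. An upward jump of either derivative would force a downward jump of the other. So both functions are differentiable and (1) holds everywhere.

If $\phi'(s_0)>0$, then (1) gives $\psi'(s)\to-\infty$ as $s\to\infty$, which is impossible. Hence $\phi'\le0\le\psi'$. If these vanish at $s_0$, then $\phi'=0$ to the right of $s_0$ and $\psi'=0$ to its left. By (1) both then vanish identically, contradicting uniqueness of $s(r)$. So $\phi'<0$. ∎

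**Proof of Theorem 4.8.** *The graphs.* Choose a large prime $k$ and an integer $r\ge1$ with
$$\max\{|1-\beta|,\ k^{-1/2}\}<\kappa:=\frac k{k+r}<|1-\beta|+\delta.$$
Let $m\to\infty$ through primes. Users and items are two copies of $\mathbb F_k^2\times\mathbb F_m\times\mathbb F_m$. We call the first $\mathbb F_m$-coordinate of a node its *cluster*. Join $u$ to $i$ when $i-u$ lies in one of the sets
$$X_1=\mathbb F_k^2\times\{0\}\times\mathbb F_m,\qquad X_2=\{((v,v^2),w,sw^2):v\in\mathbb F_k,\ w\in\mathbb F_m^\times,\ 1\le s\le r\}.$$
Here $|X_1|=k^2m$ and $|X_2|=kr(m-1)$. So a fraction $\kappa+o(1)$ of the edges comes from $X_1$, and the graph has density $o(1)$.

Given $u$ and a positive edge from $X_2$, the clusters of $i$ and $j$ are independent and uniform among the clusters other than that of $u$.

*Part (b).* Color each cluster in $\{0,\dots,m-1\}$ by its residue modulo $k$. Let $H_{ui}$ be the sum of two indicators: that $u$ and $i$ have the same color, and that their difference in $\mathbb F_k^2$ has the form $(v,v^2)$. Then $H\ge1$ on edges, while $H=0$ on all but a fraction $2/k+o(1)$ of the negatives.

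The score $(2H-1)\ln k$ therefore has loss $O(\ln k/k)$, for BPR and for the logit loss. It has at most $k^3$ distinct columns, so it is available once $D>k^3$ and $\tau\ge3k^{3/2}\ln k$. A triple with margin at most zero costs at least $\ln2$ under BPR, and at least $\min(\phi+\psi)>0$ under the logit loss. Every minimizer thus has AUC at least $1-O(\ln k/k)$, which suffices for large $k$.

*Part (a).* Regard the embeddings as vector-valued functions $U,V$ on the group, with the normalized $L^2$ inner product. The first two terms of $\mathcal J$ equal a constant minus $2\langle U,\mathsf CV\rangle$. Here $\mathsf C$ averages over neighbors and subtracts $\beta$ times the average over non-neighbors.

Characters diagonalize $\mathsf C$, with the following eigenvalues.

- The constant character has eigenvalue $1-\beta$.
- All nonconstant characters of the cluster coordinate have the same real eigenvalue $\kappa'=\kappa+o(1)$.
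- Every other character averages to zero on $X_1$. By the quadratic Gauss sum, its average on $X_2$ has modulus at most $k^{-1/2}+o(1)$. Its eigenvalue obeys the same bound.

Let $\Pi$ be the projection onto mean-zero functions of the cluster. On the orthogonal complement, $\mathsf C$ has norm at most some fixed $\nu<\kappa$ when $m$ is large. Since $U$ and $V$ have norm one,
$$\langle U,\mathsf CV\rangle\le\kappa'-\frac{\kappa'}2\|\Pi U-\Pi V\|_2^2-\frac{\kappa'-\nu}2\left(\|U-\Pi U\|_2^2+\|V-\Pi V\|_2^2\right).\tag{10}$$

Suppose first that $\alpha_1=\alpha_2=0$. Placing the clusters at the vertices of a regular $m$-gon attains the value $\kappa'$. By (10), every minimizer depends only on the cluster. Its AUC on triples from $X_2$ is then exactly $1/2$, by symmetry between the clusters of $i$ and $j$.

Now suppose that $\alpha_1+\alpha_2>0$. The law of $(i,j)$ is within total variation $o(1)$ of uniform. So the last term of $\mathcal J$ is $\alpha_2\mathcal E_I+o(1)$, uniformly over embeddings. The energy $\iint e^{-t|x-y|^2}$ of a probability measure on the sphere is weakly continuous, and its unique minimizer is the uniform measure [7, Proposition 1].

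Assign equidistributed unit vectors to the clusters, using the same vector for users and items. This brings $\langle U,\mathsf CV\rangle$ within $o(1)$ of its maximum and both energies within $o(1)$ of their minimum. Every minimizer of $\mathcal J$ must therefore do the same for $\langle U,\mathsf CV\rangle$ and for $\mathcal E_I$.

By (10), its $U$ and $V$ are within $o(1)$ in $L^2$ of one function of the cluster. By compactness, the distribution of that function tends to the uniform measure. On triples from $X_2$, the vectors $(e_u,e_i,e_j)$ therefore converge in law to three independent uniform unit vectors. The limiting margin is symmetric and has no atom at zero, because $D\ge2$. So the AUC on these triples tends to $1/2$.

In both cases the total AUC is at most $\kappa+(1-\kappa)/2+o(1)$. By the choice of $\kappa$, this proves (a). ∎
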